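\documentclass[12pt]{article}
\usepackage{times,amssymb,amsmath,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\sign{\mathop{\rm sign}}
\def\tr{\mathop{\rm tr}}
\def\Cov{\mathop{\rm Cov}}
\def\cE{{\cal E}}
\def\cK{{\cal K}}
\def\cM{{\cal M}}
\def\cP{{\cal P}}
\def\cS{{\cal S}}

\begin{document}

\title{\Large\bf Near-Global Optimization in Polynomial Time for the Linear Personalized Minimum Clinically Important Difference in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The personalized minimum clinically important difference (MCID) is estimated by minimizing an empirical 0-1 or $\psi_\delta$-loss with a ridge penalty. The theory of this estimator concerns a global minimizer, which the usual algorithms are not guaranteed to find. This paper shows that, for a linear MCID with $d$ coefficients and $n$ patients, the global minimum can be reached in polynomial time up to an error $o_p((d/n)^{2/3})$, whenever $d\to\infty$ and $d/n\to0$. The profiles are assumed to be linear transforms of independent sub-Gaussian variables, the response probability to be smooth and monotone, and the measurement to have a smooth positive conditional density. The parameter $\delta$ and the penalty at the truth are at most of orders $(d/n)^{1/3}$ and $(d/n)^{2/3}$. Manski's maximum score criterion is a special case. The algorithm smooths the loss and takes trust-region steps while the smoothing is removed. Its optimality follows from a matching lower bound on the criterion, which also gives the minimum explicitly and shows that the output has the same asymptotic mean squared error as an exact minimizer.
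\end{abstract}

\section{Introduction}

The minimum clinically important difference (MCID; Jaeschke et al., 1989) is the smallest change in a clinical measurement that patients regard as a benefit. Hedayat, Wang and Xu (2013) defined it as the threshold that best predicts a binary patient-reported outcome, and allowed the threshold to depend on the patient's clinical profile. They showed that the hinge and logistic losses can miss this target, and they regarded the empirical 0-1 loss as computationally out of reach. Their estimator therefore minimizes a penalized non-convex surrogate, the $\psi_\delta$-loss. Their error bounds are for its global minimizer, whereas their difference convex algorithm, as they point out, need not find one. The question left open is whether the estimator that is analyzed can be computed.

The difficulty is shared by the maximum score estimator (Manski, 1975), which is the unpenalized linear MCID under the 0-1 loss. Its computation is NP-hard in the worst case (Johnson and Preparata, 1978), and exact solvers use mixed integer programming (Florios and Skouras, 2008). With $d$ coefficients and $n$ observations its rate is $(d/n)^{1/3}$ up to a logarithm (Kim and Pollard, 1990; Mukherjee et al., 2021). The criterion then varies on the scale $(d/n)^{2/3}$. Kim and Pollard (1990) accept as the estimator any point whose optimization error is negligible on this scale, and we adopt the same standard.

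Existing computational guarantees apply to modified problems. Feng et al. (2022) smooth the loss as in Horowitz (1992) and analyze a path-following algorithm, assuming restricted strong convexity of the smoothed criterion. Duan et al. (2024) use the same kind of assumption. Liu et al. (2026) give conditions on the distribution under which a convex surrogate has the correct population minimizer. These methods can estimate the threshold well, but their guarantees do not concern the minimum of the original criterion.

In this paper, we show that the criterion of Hedayat et al. (2013) with the linear kernel can be minimized over all of $\mathbb R^d$ to accuracy $o_p((d/n)^{2/3})$ in polynomial time. The result holds under Assumptions A--D below, throughout the range $d\to\infty$, $d/n\to0$. It covers every $\delta=O((d/n)^{1/3})$, including the 0-1 loss, and every quadratic penalty that is $O((d/n)^{2/3})$ at the truth. For accuracy $\epsilon(d/n)^{2/3}$, the number of second-order iterations does not grow with $n$ or $d$. Hidden strong convexity is not the reason: without a penalty, we show that near-minimizers are separated by distances of the same order as their estimation error. We are not aware of an earlier polynomial-time guarantee at this accuracy.

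The method draws on spin glass theory. Locally, the criterion resembles a Gaussian field with isotropic increments in a quadratic well. Such fields were studied by M\'ezard and Parisi (1991), Fyodorov and Sommers (2007), Klimovsky (2012), Xu and Zeng (2022) and Ben Arous et al. (2024). For spherical spin glasses, Chen and Sen (2017) computed the optimum under a concavity condition, Subag (2021) showed that following the Hessian attains it, and Sellke (2024) treated external fields. Our descent step is Subag's idea, and our lower bound adapts the method of Guerra (2003) and Aizenman et al. (2003). Montanari and Zhou (2026) study algorithms for non-convex empirical risks with $n$ proportional to $d$, where the global optimum is given by a replica conjecture. Here we prove the required concavity for every $\psi_\delta$-loss, show that it suffices under every ridge penalty, and transfer the Gaussian landscape to the data uniformly enough to control an algorithm.

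Section 2 presents the criterion and the algorithm. Section 3 states the results, Section 4 works out an example, and Section 5 discusses limitations. The proofs are in two appendices.

\section{Personalized MCID}

\subsection{Formulation}

Let $X\in\mathbb R$ be the diagnostic measurement, $Y\in\{-1,1\}$ the reported outcome, and $Z\in\mathbb R^d$ the clinical profile, including a constant term. Write $p_z(x)=P(Y=1|X=x,Z=z)$, and let $f_z$ be the conditional density of $X$. The personalized MCID $c^*(z)$ solves $p_z(c^*(z))=1/2$. We consider the linear model $c^*(z)=z^T\theta^*$. Given independent observations $(x_i,y_i,z_i)_{i=1}^n$, the criterion is
\begin{equation}\label{crit}
Q(\theta)=\frac1n\sum_{i=1}^nL_\delta\big(y_i(x_i-z_i^T\theta)\big)+\frac12\theta^T\Lambda\theta,\qquad L_\delta(u)=\min\{(\delta-u)_+/\delta,\,1\},
\end{equation}
where $\Lambda$ is positive semi-definite. For $\delta=0$ the summand is $I(y_i\ne\sign(x_i-z_i^T\theta))$, with $\sign(0)=1$. The choice $\Lambda=\lambda\,{\rm diag}(0,1,\ldots,1)$ gives the linear-kernel estimator of Hedayat et al. (2013). The choice $\delta=0$, $\Lambda=0$ gives the maximum score estimator. Throughout,
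$$r=(d/n)^{1/3}.$$

\subsection{Non-convex optimization}

Let $U\sim Unif(0,1)$ and $\xi\sim N(0,1)$ be independent of each other and of the data. For $h\ge0$ define
$$Q_h(\theta)=\frac1n\sum_{i=1}^n\Big\{I(y_i=-1)+y_iP_{U,\xi}\big(x_i<z_i^T\theta+y_i\delta U+h\xi\big)\Big\}+\frac12\theta^T\Lambda\theta .$$
Then $Q_0=Q$. For $h>0$, $Q_h$ is smooth, and its derivatives are explicit in terms of the normal density $\varphi$ and distribution function $\Phi$. The algorithm decreases $h$ gradually, in the spirit of Blake and Zisserman (1987).

Let $m=\lfloor n/2\rfloor$, $\hat\Sigma=(n-m)^{-1}\sum_{i>m}z_iz_i^T$ and $\|\theta\|_n^2=\theta^T\hat\Sigma\theta$. The tuning constants are $a>0$, $T>t_*>0$ and an integer $N$, and $K$ is the bound in Assumption A below. Put $\tau=(T-t_*)/N$, $t_k=T-k\tau$ and $h_k=r\sqrt{t_k}$.

\medskip\noindent{\it Step 1.} Start from $\theta=0$. For $i=1,\ldots,m$, replace $\theta$ by the $\|\cdot\|_n$-projection of
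$$\theta-\frac{a}{ir}\,y_i\,\varphi\Big(\frac{x_i-z_i^T\theta}{r}\Big)\hat\Sigma^{-1}z_i$$
onto $\{\|\theta\|_n\le2K\}$.

\noindent{\it Step 2.} Apply $N$ Newton iterations for $Q_{h_0}$.

\noindent{\it Step 3.} For $k=0,\ldots,N$, replace $\theta$ by $\theta+w$, where $w$ solves
\begin{equation}\label{trust}
\min_{\|w\|_n\le2r\sqrt\tau}\ \nabla Q_{h_k}(\theta)^Tw+\frac12w^T\nabla^2Q_{h_k}(\theta)w .
\end{equation}
Denote the output by $\tilde\theta$.

\medskip
Step 1 is a stochastic gradient pass on a smoothed 0-1 loss, as in Diakonikolas et al. (2020), and only supplies a starting point. Problem (\ref{trust}) may be non-convex, but it is a trust-region subproblem. It is solved globally by one eigendecomposition and one scalar equation (Mor\'e and Sorensen, 1983), and accuracy $o(r^2)$ suffices below. Apart from these $N+1$ subproblems, the algorithm uses $O(Nnd^2)$ arithmetic operations and evaluations of $\varphi$ and $\Phi$.

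\section{Asymptotic theory}

The distribution of $(X,Y,Z)$, as well as $d$, $\delta$ and $\Lambda$, may depend on $n$. The constant $K\ge1$ and the function $\underline f$ in the following assumptions do not.

{\it Assumption A.} $Z=B(1,W_2,\ldots,W_d)^T$ for an invertible matrix $B$. The $W_j$ are independent, with mean 0, variance 1 and $E\exp(W_j^2/K)\le2$. Moreover, $c^*(z)=z^T\theta^*$ and $Ec^*(Z)^2\le K^2$.

Assumption A allows discrete and correlated covariates. The algorithm does not use $B$.

{\it Assumption B.} For every $z$, the density $f_z$ and the first two derivatives of $f_z$ and $p_z$ are bounded by $K$.

No smoothness in $z$ is required, so the reliability of the reports may vary irregularly among patients.

{\it Assumption C.} For every $z$, $p_z$ is non-decreasing and $p_z'(c^*(z))\ge1/K$. Also $f_z(x)\ge\underline f(|x|+|c^*(z)|)$ for a positive non-increasing function $\underline f$.

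Monotonicity is the basic premise of Hedayat et al. (2013). The density bound holds, for instance, if $X$ or $X-c^*(Z)$ is standard normal and independent of $Z$.

{\it Assumption D.} $\delta$ and $\Lambda$ are non-random, $0\le\delta\le Kr$, and $\theta^{*T}\Lambda\theta^*\le Kr^2$.

Assumption D keeps the bias due to the loss and the penalty at order $r$. The eigenvalues of $\Lambda$ are otherwise unrestricted.

\begin{theorem}\label{main}
Suppose that Assumptions A--D hold, $d\to\infty$ and $d/n\to0$. For every $\epsilon>0$ there are $a,T,t_*,N$, depending only on $\epsilon$, $K$ and $\underline f$, such that
$$\liminf_{n\to\infty}P\Big(Q(\tilde\theta)\le\inf_{\theta\in\mathbb R^d}Q(\theta)+\epsilon\,(d/n)^{2/3}\Big)\ge1-\epsilon .$$
If $\epsilon=\epsilon_n$ decreases to 0 slowly enough, the algorithm runs in polynomial time and $Q(\tilde\theta)=\inf Q+o_p((d/n)^{2/3})$.
\end{theorem}

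The proof identifies the minimum. The problem and the algorithm are equivariant under linear changes of coordinates, so from now on we take $B=I$. Then $|\theta|^2=E(Z^T\theta)^2$, where $|\cdot|$ is the Euclidean norm. Put $f(z)=f_z(c^*(z))$ and
$$\bar f=Ef(Z),\qquad A=E\{2p_Z'(c^*(Z))f(Z)ZZ^T\},\qquad\mu=A_{11},\qquad M=\mu I+\Lambda .$$
Let $\theta^\circ$ minimize the quadratic approximation of $EQ$, which up to a constant is
\begin{equation}\label{centre}
\frac12(\theta-\theta^*)^TA(\theta-\theta^*)+\frac\delta2E\{f_Z'(c^*(Z))Z\}^T(\theta-\theta^*)+\frac12\theta^T\Lambda\theta .
\end{equation}
With $b=\delta/r$, define
$$\sigma^2(t)=\frac{\bar f\,(1-e^{-b^2/(4t)})}{b^2\sqrt{\pi t}},\qquad m_j(\zeta)=\frac1d\tr(M+\zeta I)^{-j},\qquad\rho(t)=\sigma^2(t)m_2(0),$$
where $\sigma^2(t)=\bar f/(4\sqrt\pi\,t^{3/2})$ if $b=0$. Let $t_c$ be the unique root of $\rho(t)=1$, and set
\begin{equation}\label{parisi}
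\cP(t)=\cP_M(t)=\frac12\int_t^\infty\min_{\zeta\ge0}\{\zeta+\sigma^2(s)m_1(\zeta)\}\,ds .
\end{equation}

\begin{theorem}\label{value}
Under the assumptions of Theorem \ref{main}, $\inf_\theta Q(\theta)=Q(\theta^\circ)-r^2\{\cP(0)+o_p(1)\}$.
\end{theorem}

\begin{corollary}\label{error}
Under the same assumptions, every estimator with $Q(\hat\theta)=\inf Q+o_p(r^2)$ satisfies
$$|\hat\theta-\theta^*|^2=|\theta^\circ-\theta^*|^2+r^2\Big\{\int_0^\infty\min(1,\rho(t))\,dt+o_p(1)\Big\}.$$
\end{corollary}

\begin{corollary}\label{spread}
Under the same assumptions, for every $\epsilon>0$, with probability tending to 1 the set $\{Q\le\inf Q+\epsilon r^2\}$ contains two points with $|\theta-\theta'|^2\ge(2t_c-\epsilon)r^2$.
\end{corollary}

By Corollary \ref{error}, the computed MCID and an exact minimizer have the same mean squared error for a new patient, up to $o_p(r^2)$. Corollary \ref{spread} excludes quadratic growth around the minimizer with a fixed modulus whenever $t_c$ stays away from 0, as it does for $\Lambda=0$.

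The algorithm passes through two regimes. For $h^2>t_cr^2$, the smoothed criterion has an isolated global minimizer, and the iterates track it. For $h^2<t_cr^2$, each step along the bottom of the Hessian spectrum gains the integrand of (\ref{parisi}). That no other point does better is a consequence of the following property of the loss.

\begin{lemma}\label{concave}
For every $b\ge0$, $1/\sigma(t)$ is strictly increasing and strictly concave. Consequently, for every positive definite $M$, the minimizer $\zeta(s)$ in (\ref{parisi}) has $-\zeta'(s)/\sigma^2(s)$ positive and strictly decreasing on $(0,t_c)$.
\end{lemma}

\section{An example}

Take $\delta=0$ and $\Lambda=0$. Then $\theta^\circ=\theta^*$ and $\rho(t)=(t_c/t)^{3/2}$. The minimum in (\ref{parisi}) is $2\sigma(s)-\mu$ for $s\le t_c$ and $\sigma^2(s)/\mu$ otherwise. Hence
$$t_c=\Big(\frac{\bar f}{4\sqrt\pi\mu^2}\Big)^{2/3},\qquad\cP(0)=\frac92\mu t_c,\qquad\int_0^\infty\min(1,\rho(t))\,dt=3t_c .$$
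For a growing-dimensional version of the first personalized example of Hedayat et al. (2013), let $X|Z\sim N(c^*(Z),1)$ and $p_z(x)=\Phi(x-c^*(z))$. Then $\bar f=(2\pi)^{-1/2}$, $\mu=1/\pi$ and $t_c\approx0.676$. Asymptotically, the best linear threshold misclassifies about $0.97\,n^{1/3}d^{2/3}$ fewer training patients than the true MCID, and the algorithm achieves an arbitrarily large fraction of this reduction. In contrast, by Lemma \ref{regular} below, an estimator with error $o_p(r)$ achieves a vanishing fraction of it. Estimating $\theta^*$ accurately therefore does not solve the optimization problem.

\section{Closing remarks}

Under Assumptions A--D and in growing dimension, the non-convex criterion for the linear personalized MCID can be minimized efficiently to accuracy $o_p((d/n)^{2/3})$. The guarantee is asymptotic and concerns random data. It does not produce an exact minimizer, and the tuning constants from the proof are not meant as practical recommendations. Nor do we claim that the minimizer is the best estimator, since heavier smoothing can converge faster (Horowitz, 1992; Feng et al., 2022). If the penalty makes the effective dimension much smaller than $d$, a finer tolerance would be desirable. That case, nonlinear kernels, and $d$ proportional to $n$ are not resolved here.

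\section*{Appendix A: technical proofs}

Positive constants $c_0,C_0$ depend only on $K$ and $\underline f$. Constants $c,C$ may also depend on fixed numbers $R,T,t_*$, and on $\eta$ where it is part of a hypothesis, but never on $n$ or $\tau$. All may change from line to line. We write $B_R$ for the centered ball of radius $R$, $e_1$ for the intercept direction, and ``w.h.p.'' for ``with probability tending to 1''. By Assumption A, w.h.p. $|\theta|/2\le\|\theta\|_n\le2|\theta|$ for all $\theta$.

We use the Sudakov--Fernique inequality in the following form (Chatterjee, 2005): of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.

\subsection*{A.1. Localization}

Let $q_y(s|z)=P(Y=y|X=c^*(z)+s,Z=z)f_z(c^*(z)+s)$ and $g_z=q_1(\cdot|z)-q_{-1}(\cdot|z)$. The functions $q_y$ and their first two derivatives are bounded, $q_y(0|z)=f(z)/2$, and $sg_z(s)\ge0$. If $S=Z^T\Delta+h\xi$ with $|\Delta|\le5K$ and $h\le1$, then
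\begin{equation}\label{drift}
E\{Sg_Z(S)\}\ge c_0ES^2 .
\end{equation}
Indeed, $ES^4\le C_0(ES^2)^2$, so for a large constant $L$ the event $\{|S|\le L,|c^*(Z)|\le L\}$ carries half of $ES^2$. On this event Assumption C gives $Sg_Z(S)\ge c_0S^2$.

Letting $\Delta\to0$ with $h=0$ gives $A\succeq c_0I$, and so $\mu,\bar f\in[c_0,C_0]$. The excess risk $e(\Delta)=E\int_0^{Z^T\Delta}g_Z(s)ds$ is non-decreasing along rays. Thus (\ref{drift}) also gives $e(\Delta)\ge c_0\min(|\Delta|,1)^2$.

\begin{lemma}\label{pilot}
The output $\bar\theta$ of Step 1, with a suitable $a$ depending only on $K$ and $\underline f$, satisfies $P(|\bar\theta-\theta^*|>r\sqrt T)\le C_0/T+o(1)$.
\end{lemma}

\noindent{\bf Proof.} Condition on a value of $\hat\Sigma$ for which the two norms are equivalent as above. Then $\theta^*$ lies in the projection set. At $\theta=\theta^*+\Delta$, let $G=r^{-1}Y\varphi((X-Z^T\theta)/r)Z$. We have $E|G|^2\le C_0d/r$. With $S=Z^T\Delta+r\xi$, (\ref{drift}) and $|g_z(s)|\le C_0|s|$ give
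$$E\,G^T\Delta=E\{(S-r\xi)g_Z(S)\}\ge c_0|\Delta|^2-C_0r^2 .$$
For large $a$, the mean squared $\|\cdot\|_n$-error $\varepsilon_i$ after $i$ updates therefore obeys
$$\varepsilon_i\le(1-2/i)\varepsilon_{i-1}+C_0r^2/i+C_0d/(ri^2).$$
Multiply by $i(i-1)$ and sum over $i\ge2$. This yields $\varepsilon_m\le C_0\{r^2+d/(rm)\}\le C_0r^2$, and Markov's inequality applies. \hfill$\Box$

\medskip
The expected loss in $Q_h(\theta^*+\Delta)$ exceeds the Bayes risk by $\sum_yyE\int_0^{Z^T\Delta+y\delta U+h\xi}q_y(s|Z)ds$. Expanding $q_y$ at 0 to order zero and to order one gives two expressions for this quantity:
\begin{align}
&\tfrac12\bar f\delta+e(\Delta)+O\big((\delta+h)\{\min(|\Delta|,1)+\delta+h\}\big),\label{exp0}\\
&\tfrac12\bar f\delta+\tfrac12\mu(h^2+\delta^2/3)+\tfrac12\Delta^TA\Delta+\tfrac12\delta E\{f_Z'(c^*(Z))Z\}^T\Delta+O\big((|\Delta|+\delta+h)^3\big).\label{exp1}
\end{align}
Comparing (\ref{centre}) at $\theta^\circ$ and at $\theta^*$ shows that $u^\circ=(\theta^\circ-\theta^*)/r$ satisfies $|u^\circ|\le C_0$, and that $\theta^{\circ T}\Lambda\theta^\circ\le C_0r^2$. Define
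$$F_t(u)=r^{-2}\{Q_{r\sqrt t}(\theta^\circ+ru)-Q(\theta^\circ)\}-\mu t/2,\qquad D_t(u)=F_t(u)-EF_t(u).$$
By (\ref{exp1}), uniformly for bounded $t$ and $|u|$,
\begin{equation}\label{local}
F_t(u)=\tfrac12u^T(A+\Lambda)u+D_t(u)+O(r).
\end{equation}

\begin{lemma}\label{regular}
Fix $R,T\ge1$ and $t_*>0$. The following hold w.h.p.

(a) For $t\le T$ and all $u$, $F_t(u)\ge c_0\min(|u|,1/r)^2-C_0T$. Also $F_t(0)\le C_0T$.

(b) On $[0,T]\times B_R$, $|D_t(u)-D_{t'}(u')|\le C(|u-u'|^{1/3}+|t-t'|^{1/6})+o(1)$.

(c) On $[t_*,T]\times B_R$, $|\partial_tD_t|+|\partial_t^2D_t|\le C$, and in operator norm
$$\|\nabla^2F_t(u)-A-\Lambda\|\le C_0\frac{1+|u|+\sqrt t}{t}+o(1),\qquad\|\nabla^2F_t(u)-\nabla^2F_t(u')\|\le C|u-u'|^{1/3}+o(1).$$
\end{lemma}

\noindent{\bf Proof.} Put $\ell=\log(n/d)$ and $\tilde X=(X-c^*(Z))/r$. Let $\omega(Y,Z)$ satisfy $|\omega|\le\min\{1+(w^TZ)^2,C_0\ell\}$ for some unit vector $w$. Let $D^\omega(u)$ be the centered version of
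$$(nr^2)^{-1}\sum_i\omega(Y_i,Z_i)\{I(\tilde X_i<Z_i^Tu)-I(\tilde X_i<0)\}.$$
We claim that, with probability at least $1-C_0e^{-3d}$, for all $u,u'$,
\begin{equation}\label{modulus}
|D^\omega(u)-D^\omega(u')|\le C_0\min(1+|u|+|u'|,1/r)\{\min(|u-u'|,1)^{1/3}+r^{1/3}\}.
\end{equation}
The increment of one summand has variance at most $C_0\min(r|u-u'|,1)$, and half-spaces have VC dimension $O(d)$. The maximal inequality for VC classes and Talagrand's inequality (Gin\'e and Nickl, 2016, Chapter 3) bound all centered sums of increments with variance at most $C_0\varsigma^2$, where $r\le\varsigma\le1$, by $C_0(\varsigma\sqrt{nd\ell}+d\ell^2)$, with probability at least $1-e^{-3d}$. Recall that $d=nr^3$. Taking $\varsigma=r$ proves (\ref{modulus}) when $|u-u'|\le r$. Taking $\varsigma=1$ proves it when $|u|+|u'|\ge1/r$.

For the remaining pairs, take $2^{-j}$-nets of $B_{2^k}$ of log-cardinality at most $C_0d(j+k+1)$, for $j,k\ge0$. By Bernstein's inequality and a union bound, simultaneously for all $j,k$ and all $v,v'$ in the nets of levels $j$ and $j+1$,
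$$|D^\omega(v)-D^\omega(v')|\le C_0\big\{\sqrt{|v-v'|(j+k+1)}+r(j+k+1)\big\}.$$
Chain from the level $2^{-j}\asymp\min(|u-u'|,1)$ to the level $2^{-j}\asymp r$. The first terms sum to at most $C_02^k\min(|u-u'|,1)^{1/3}$, and the second to at most $C_0r\ell^2$. This proves (\ref{modulus}).

With $\omega_y=I(Y=y)$ we have
$$D_0(u)=\sum_yyE_U\{D^{\omega_y}(u^\circ+u+ybUe_1)-D^{\omega_y}(u^\circ+ybUe_1)\},\qquad D_t(u)=E_\xi D_0(u+\sqrt t\xi e_1).$$
Hence (b) holds, and $|D_t(u)|\le C_0\{1+\min(|u|,1/r)+\sqrt t\}$. Together with (\ref{exp0}) this gives (a). Differentiating the normal density in $t$ bounds $\partial_tD_t$ and $\partial_t^2D_t$.

For the Hessian, $w^T\{\nabla^2F_t(u)-\Lambda\}w$ equals
$$\frac1{tnr^2}\sum_iY_i(w^TZ_i)^2E_{U,\xi}\Big[(\xi^2-1)\big\{I(\tilde X_i<Z_i^T(u^\circ+u)+Y_ibU+\sqrt t\xi)-I(\tilde X_i<0)\big\}\Big].$$
Its mean is $w^TAw+O(r)$, by the expansion used for (\ref{exp1}). For suitable constants,
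$$E\exp\{c_0((w^TZ)^2-C_0\ell)_+\}\le1+d/n .$$
Thus $\sum_i((w^TZ_i)^2-C_0\ell)_+$ is $O(d)$, both in mean and with probability $1-e^{-3d}$. Truncating $(w^TZ_i)^2$ at $C_0\ell$ therefore changes the centered Hessian form by $O(r/t)$. Apply (\ref{modulus}) to $\omega=I(Y=y)\min\{(w^TZ)^2,C_0\ell\}$, with $w$ ranging over a $1/4$-net of the unit sphere of size $9^d$. Since $9^de^{-3d}\to0$, (c) follows. \hfill$\Box$

\subsection*{A.2. Comparison with an isotropic Gaussian field}

The process $D$ is not isotropic. The next lemma splits the ball into a subexponential number of pieces on which it nearly is.

\begin{lemma}\label{isotropy}
There are norms $\|\cdot\|_*$ on $\mathbb R^d$ such that, for each fixed $R$, the sets $\cK_R=\{v\in B_R:\|v\|_*\le Rd^{-1/3}\}$ have the following properties.

(a) Uniformly in $v\in\cK_R$ and $x\in\mathbb R$,
$$v^TAv=\mu|v|^2+o(1),\qquad E\{f(Z)|Z^Tv+x|\}=\bar fE\big||v|\xi+x\big|+o(1).$$

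(b) For each positive definite $H$ there is $\cS\subset B_R$ with $\log|\cS|=o(d)$ such that every $u\in B_R$ can be written $u=s+v$, with $s\in\cS$, $v\in\cK_{2R}$ and $u^THu\ge s^THs+v^THv$.

(c) For fixed $\epsilon>0$ and large $d$, every subspace of dimension at least $\epsilon d$ contains a unit vector in $\cK_1$.
\end{lemma}

\noindent{\bf Proof.} Call $v$ exceptional if $|v|\le\log d$, $\|v\|_\infty\le d^{-1/4}$ and $|\Cov(f(Z),e^{iZ^Tv})|>d^{-1/10}$. Independence and bounded third moments give
\begin{equation}\label{cf}
|Ee^{iZ^Tv}-e^{-|v|^2/2}|\le C_0\|v\|_\infty(1+|v|^2).
\end{equation}
Suppose $v_1,\ldots,v_k$ are exceptional and $|v_j^Tv_l|\le d^{-1/4}$ for $j\ne l$. By (\ref{cf}), the variables $e^{iZ^Tv_j}$ have pairwise covariances $O(d^{-1/4}\log^2d)$. Bounding the norm of their covariance matrix gives
$$kd^{-1/5}\le K^2(1+C_0kd^{-1/4}\log^2d),$$
so $k=O(d^{1/5})$. Take a longest such sequence. Let $\|v\|_*$ be the maximum of $|w^Tv|$ as $w$ ranges over this sequence, the coordinate vectors, and an orthonormal eigenbasis of $A$.

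If $v\in\cK_R$ and $\lambda$ is fixed, then by maximality $\lambda v$ is not exceptional for large $d$. Consider any sequence $v\in\cK_R$ with $|v|$ convergent. By (\ref{cf}), $Z^Tv$ converges in law to $N(0,\lim|v|^2)$ under the measure $f(Z)dP/\bar f$. Its second moments are bounded, so the convergence holds uniformly over 1-Lipschitz test functions. This is the second claim of (a).

Bessel's inequality, applied separately to the diagonal and the off-diagonal entries of $ZZ^T-I$, bounds the Frobenius norm of $A-\mu I$ by $C_0$. In the eigenbasis of $A$, the Cauchy--Schwarz inequality then gives $|v^T(A-\mu I)v|\le C_0\|v\|_*|v|$, which completes (a).

For $G\sim N(0,I_d)$ we have $E\|G\|_*\le C_0\log^{3/2}d$. By the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3), $B_R$ is covered by $\exp(C_0d^{2/3}\log^3d)$ balls of $\|\cdot\|_*$-radius $Rd^{-1/3}$. Intersect each with $B_R$, and let $s$ minimize $u^THu$ over the resulting convex set. Every $u$ in that set has $u-s\in\cK_{2R}$ and $s^TH(u-s)\ge0$, which proves (b). Finally, a uniformly distributed unit vector in the subspace of (c) has expected $\|\cdot\|_*$-norm $O((\epsilon d)^{-1/2}\log^{3/2}d)$. \hfill$\Box$

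\medskip
Let $U'$ be an independent copy of $U$, and put
$$\chi(x)=\bar fE|\sqrt x\xi+b(U-U')|=\chi(0)+\frac{\bar f}\pi\int_{\mathbb R}\frac{1-e^{-k^2x/2}}{k^2}|Ee^{ikbU}|^2dk .$$
Then $\chi'$ is completely monotone. The heat equation and the triangular density of $U-U'$ give
$$-2\chi''(2t)=\sigma^2(t),\qquad\chi'(2t)=\int_t^\infty\sigma^2(s)ds .$$
Let $V_t(u)$ be the integral of $(\bar f/d)^{1/2}\{P(x<z^Tu+bU+\sqrt t\xi)-I(x<0)\}$ against Gaussian white noise in $(x,z)$ with control measure $dx\times N(0,I_d)$.

If $\sum\gamma_k=\sum\gamma_l'=0$, and the integrable variables $S_k$ are independent of the integrable variables $S_l'$, then
\begin{equation}\label{energy}
\int\sum_k\gamma_kP(x<S_k)\sum_l\gamma_l'P(x<S_l')\,dx=-\frac12\sum_{k,l}\gamma_k\gamma_l'E|S_k-S_l'| .
\end{equation}
Consequently
\begin{equation}\label{cov}
\Cov\Big(\sum_k\gamma_kV_{t_k}(u_k),\sum_l\gamma_l'V_{t_l'}(u_l')\Big)=-\frac1{2d}\sum_{k,l}\gamma_k\gamma_l'\,\chi(|u_k-u_l'|^2+t_k+t_l') .
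\end{equation}
Here and in the next lemma, the $t_k$ are arbitrary non-negative numbers. In particular, $V_t$ has stationary increments, with variance $\chi_t(|u-u'|^2)/d$, where $\chi_t(x)=\chi(2t+x)-\chi(2t)\le C_0\sqrt x$. Dudley's bound and Gaussian concentration show that $V_t$ has the spatial modulus of Lemma \ref{regular}(b).

\begin{lemma}\label{transfer}
Fix $R$, times $t_1,t_2,t_3$, and $\gamma_1,\gamma_2,\gamma_3$ with sum zero. Let ${\cal I},{\cal J}\subset\cK_R^3$ be non-random, and let $\phi_1,\phi_2$ be non-random functions on them, bounded for each $n$. For a process $H$ put
$$\cM(H)=\sup_{i\in{\cal I}}\inf_{j\in{\cal J}}\Big\{\phi_1(i)+\phi_2(j)+\sum_{k=1}^3\gamma_kH_{t_k}(i_k+j_k)\Big\}.$$
If $\cS\subset B_R$ is non-random and $\log|\cS|=o(d)$, then $\max_{s\in\cS}\cM(D(s+\cdot))=E\cM(V)+o_p(1)$. The same holds with $V$ in place of $D$.
\end{lemma}

\noindent{\bf Proof.} Partition ${\cal I}$ and ${\cal J}$ into $e^{O(d)}$ cells of small fixed diameter. Keep one point in each cell, nearly maximizing $\phi_1$ or nearly minimizing $\phi_2$. By the moduli of continuity, it suffices to treat these finite sets.

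Each contrast $\sum_k\gamma_kD_{t_k}(s+i_k+j_k)$ is a sum of $n$ independent centered terms bounded by $Cr/d$. To compute covariances, integrate over $\tilde X=x$ and use $q_y(rx|z)=f(z)/2+O(r|x|)$. The error term and the product of the means contribute $O(r/d)$. By (\ref{energy}) and Lemma \ref{isotropy}(a), two contrasts with the same $s$ have covariance (\ref{cov}) up to $o(1/d)$, uniformly.

We now interpolate as in Chernozhukov et al. (2013). Absorb $s$ into the index $i$. For $\beta=Ld$ with $L$ fixed, let
$$\Psi(x)=\beta^{-1}\log\sum_i\Big(\sum_je^{-\beta x_{ij}}\Big)^{-1}.$$
This is within $C/L$ of $\max_i\min_jx_{ij}$. Its gradient is a probability vector $\pi_{ij}=\pi_i\pi_{j|i}$, and
$$\nabla^2\Psi[z,z]=\beta\Big\{2\sum_i\pi_i\Big(\sum_j\pi_{j|i}z_{ij}\Big)^2-\Big(\sum\pi_{ij}z_{ij}\Big)^2-\sum\pi_{ij}z_{ij}^2\Big\}.$$
The derivatives of $\log\pi_i$ and $\log\pi_{j|i}$ in direction $y$ are at most $2\beta\|y\|_\infty$ in absolute value. If $\Theta$ is $\Psi$ followed by a function with three bounded derivatives, it follows that
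$$|\nabla^3\Theta[y,z,z]|\le C\beta^2\|y\|_\infty\sum\pi_{ij}z_{ij}^2 .$$

Let $\Xi_l$ be the array of contributions of patient $l$, $\Xi_l'$ an independent copy, and $G$ an independent centered Gaussian array with the covariance of $\sum_l\Xi_l$. For $X_\lambda=\phi_1+\phi_2+\sqrt\lambda\sum_l\Xi_l+\sqrt{1-\lambda}\,G$, Gaussian integration by parts gives
$$\frac d{d\lambda}E\Theta(X_\lambda)=\frac12\sum_lE\big\{\lambda^{-1/2}\nabla\Theta(X_\lambda)[\Xi_l]-\nabla^2\Theta(X_\lambda)[\Xi_l',\Xi_l']\big\}.$$
Expand the $l$th term at $X_\lambda-\sqrt\lambda\Xi_l$, which is independent of $(\Xi_l,\Xi_l')$. The first-order term has mean zero and the second-order terms cancel. Along the segment of expansion the weights $\pi_{ij}$ change by a factor $e^{O(Lr)}$. The remainders thus total at most $C\beta^2(r/d)(1/d)=CL^2r\to0$. So we may replace the data by $G$.

Let $\cM_s$ be the max-min of the part of $\phi_1+\phi_2+G$ belonging to $s$. It is sub-Gaussian about its mean with variance proxy $C/d$. Hence $\max_s|\cM_s-E\cM_s|=o_p(1)$. The absolute entries of $\nabla^2\Psi$ sum to at most $4\beta$, so Gaussian interpolation gives $|E\cM_s-E\cM(V)|\le C/L+\beta\,o(1/d)$, uniformly in $s$. Let $L\to\infty$. For $V$, concentration and stationarity of the increments suffice. \hfill$\Box$

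\subsection*{A.3. The Gaussian problem}

Fix $t>0$. Write $\bar V(u)=V_t(u)-V_t(0)$ and $H(u)=\bar V(u)-u^TMu/2$. Dudley's bound on dyadic balls shows that $\Upsilon=\sup_u|\bar V(u)|/(1+|u|)$ has mean at most $C_0$. It is also sub-Gaussian with variance proxy $C_0/d$. Therefore the maximizers below lie in a fixed ball w.h.p., and the maxima are uniformly integrable and concentrate at their means.

\begin{lemma}\label{guerra}
For every positive definite $M$ and every $\varrho\ge0$, $E\max_{|u|=\varrho}H(u)\le\cP_M(t)$. Hence $E\max_{B_R}H\le\cP_M(t)+o(1)$ for fixed $R$.
\end{lemma}

\noindent{\bf Proof.} Take a grid $\max(t,t_c)=s_0>\cdots>s_k=t$, with $k=0$ if $t\ge t_c$. Put $w_l=\chi'(2s_l)$, $\zeta_l=\zeta(s_l)$ and $v_0=w_0$, and note that $\zeta_0=0$. For $l\ge1$ put
$$v_l=w_l-w_{l-1},\qquad\beta_l=d(\zeta_l-\zeta_{l-1})/v_l .$$
By Lemma \ref{concave}, $0<\beta_1<\cdots<\beta_k$.

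We use the cascades of Ruelle (1987). In the tree with leaves $\alpha\in\mathbb N^k$, give the children of each vertex of depth $l-1$ the points of an independent Poisson process of intensity $e^{-x}dx$, divided by $\beta_l$. Let $\Pi_\alpha$ be the sum of these weights along the path to $\alpha$. Attach independent standard Gaussian marks to all vertices, and let $X_k(\alpha)$ be a fixed function of the marks along the path. Define $X_{l-1}=\beta_l^{-1}\log E_le^{\beta_lX_l}$, where $E_l$ integrates the mark at depth $l$. Then
\begin{equation}\label{cascade}
E\max_\alpha\{\Pi_\alpha+X_k(\alpha)\}=E\max_\alpha\Pi_\alpha+EX_0 .
\end{equation}
Indeed, for Poisson points $x_j$ and independent copies $X^{(j)}$ of $X$, $\max_j(x_j/\beta+X^{(j)})$ has the law of $\beta^{-1}(\log Ee^{\beta X}+\Gamma)$, with $\Gamma$ standard Gumbel. Iterate from the leaves, using $Ee^{\beta_{l-1}\Gamma/\beta_l}<\infty$.

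Form $z_\alpha\in\mathbb R^d$ and $y_\alpha,y_\alpha'\in\mathbb R$ by summing independent centered Gaussian variables along the path. For $z_\alpha$, the covariance at depth $l\ge0$ is $v_lI/d$. For $y_\alpha$ and $y_\alpha'$, the variances at depth $l\ge1$ are $v_l/d$ and $v_l(s_{l-1}-t)/d$. On $|u|=\varrho$, compare
$$\bar V(u)+\varrho y_\alpha\qquad\mbox{with}\qquad z_\alpha^Tu+y_\alpha' .$$
Suppose two paths agree exactly up to depth $j$, and $x=|u-u'|^2$. The increment variances, multiplied by $d$, are respectively
$$2\varrho^2(w_k-w_j)+\chi_t(x)\qquad\mbox{and}\qquad2\varrho^2(w_k-w_j)+w_jx+2\sum_{l>j}v_l(s_{l-1}-t).$$
The second is larger, because concavity gives
$$\chi_t(x)-w_jx\le2\int_t^{s_j}\{\chi'(2s)-w_j\}ds=2\int_t^{s_j}(s-t)\sigma^2(s)ds .$$
Apply the Sudakov--Fernique inequality given $\Pi$, with mean function $\Pi_\alpha-u^TMu/2$. On the sphere,
$$z^Tu-\tfrac12u^TMu\le\tfrac12z^T(M+\zeta_kI)^{-1}z+\tfrac12\zeta_k\varrho^2 .$$
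Now evaluate both sides by (\ref{cascade}). The term $\varrho y_\alpha$ contributes $\zeta_k\varrho^2/2$, which cancels. The step at depth $l$ sends $z^T(M+\zeta_lI)^{-1}z/2$ to $z^T(M+\zeta_{l-1}I)^{-1}z/2$ plus
$$\frac1{2\beta_l}\log\frac{\det(M+\zeta_lI)}{\det(M+\zeta_{l-1}I)}\le\frac12v_lm_1(\zeta_{l-1}).$$
Therefore
$$E\max_{|u|=\varrho}H\le\frac12v_0m_1(0)+\frac12\sum_{l=1}^k\{v_lm_1(\zeta_{l-1})+(\zeta_l-\zeta_{l-1})(s_{l-1}-t)\}.$$
Refining the grid and integrating the last term by parts gives $\cP_M(t)$.

For the ball, round $|u|$ down to a fine finite grid, which does not increase $u^TMu$. Then use concentration and the modulus of continuity. \hfill$\Box$

\begin{lemma}\label{stable}
If $\rho(t)\le1-\eta$ for a fixed $\eta>0$, then $\max H=\cP(t)+o_p(1)$. Moreover, with $\kappa=\mu\eta^2/16$, uniformly on each fixed ball,
$$H(u)+H(u')\le2\cP(t)-\kappa|u-u'|^2+o_p(1).$$
\end{lemma}

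\noindent{\bf Proof.} Here $\cP(t)=\chi_t'(0)m_1(0)/2$. For $0\le\lambda\le1$, let $H_\lambda(u)=\sqrt\lambda\bar V(u)-u^TMu/2$.

{\it Step 1: pairs.} Consider $\{\bar V(v+w)+\bar V(v-w)\}/2$ with $|w|^2=s$. Put $x=|v-v'|^2$ and $y=|w-w'|^2$. By (\ref{cov}) and two uses of concavity, $d$ times its increment variance is
\begin{align*}
\frac14\sum_{\pm,\pm}\chi_t(|v-v'\pm w\pm w'|^2)-\frac12\chi_t(4s)&\le\frac12\{\chi_t(x+y)+\chi_t(4s+x-y)-\chi_t(4s)\}\\
&\le(\chi_t'(0)-\beta)x+\beta y,
\end{align*}
where $\beta=\{\chi_t'(0)-\chi_t'(4s)\}/2\le\sigma^2(t)s$. Compare with the Gaussian process that is linear in $(v,w)$ and has these increments. Write $w^TMw=w^T(M-\varepsilon I)w+\varepsilon s$ with $\varepsilon=\mu\eta/2$, and maximize freely over $v$ and $w$. This gives
$$E\max_{v,|w|^2=s}\frac{H_\lambda(v+w)+H_\lambda(v-w)}2\le\lambda\cP(t)+\frac\beta2\{m_1(-\varepsilon)-m_1(0)\}-\frac{\varepsilon s}2\le\lambda\cP(t)-\frac{\mu\eta^2s}8,$$
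since $m_1(-\varepsilon)-m_1(0)\le\varepsilon m_2(0)/(1-\eta/2)$. Rounding $s$ down to a grid as before yields, on fixed balls,
\begin{equation}\label{pair}
H_\lambda(u)+H_\lambda(u')\le2\lambda\cP(t)-\kappa|u-u'|^2+o_p(1).
\end{equation}

{\it Step 2: the maximum.} Let $\gamma(\lambda)=\limsup_n\{\lambda\cP(t)-E\max H_\lambda\}$. By (\ref{pair}) with $u=u'$, $E\max H_\lambda\le\lambda\cP(t)+o(1)$. Thus $\gamma\ge0$, $\gamma(0)=0$, and it remains to show $\gamma(1)=0$. Completing the square and using stationary increments gives the tilt identity
\begin{equation}\label{tilt}
E\max_u\{H_\lambda(u)+z^Tu\}=E\max H_\lambda+z^TM^{-1}z/2\qquad\mbox{for fixed }z .
\end{equation}
Let $\hat u$ maximize $H_\lambda$, and let $1/\epsilon$ be a positive integer. By (\ref{pair}),
$$H_\lambda(u)\le H_\lambda(\hat u)+2\gamma(\lambda)-\kappa|u-\hat u|^2+o_p(1).$$
Take an independent $z\sim N(0,\epsilon\vartheta I/d)$ with $\vartheta\le\chi_t'(0)$. Then w.h.p. the maximizer of $H_\lambda(u)+z^Tu$ is within distance $\varrho$ of $\hat u$, where $\varrho^2=C(\gamma(\lambda)+\epsilon)$ does not depend on $\vartheta$. Choose $\vartheta=\chi_t'(4\varrho^2)$, so that $\chi_t(x)\ge\vartheta x$ for $x\le4\varrho^2$.

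In law, $H_{\lambda+\epsilon}$ is $H_\lambda$ plus an independent copy of $\sqrt\epsilon\,\bar V$. Given $H_\lambda$, apply the Sudakov--Fernique inequality on the ball of radius $\varrho$ about $\hat u$, and then use (\ref{tilt}). We obtain
$$E\max H_{\lambda+\epsilon}\ge E\max H_\lambda+\epsilon\vartheta m_1(0)/2-o(1).$$
Hence $\gamma(\lambda+\epsilon)\le\gamma(\lambda)+C\epsilon(\gamma(\lambda)+\epsilon)$. Iteration gives $\gamma(1)\le C\epsilon$, and $\epsilon$ is arbitrarily small. \hfill$\Box$

\subsection*{A.4. The empirical criterion and the algorithm}

Put $\cE_t(u)=F_t(u)+\cP(t)$. Since $m_1\le1/\mu$ on $[0,\infty)$, the derivative $\cP'$ is bounded and Lipschitz on $[t_*/2,\infty)$, uniformly in $n$.

\begin{lemma}\label{landscape}
Fix $R$, $\eta\in(0,1/2)$ and $t\in[t_*,T]$.

(a) $\inf_u\cE_t(u)\ge-o_p(1)$.

(b) If $\rho(t)\le1-\eta$, then $\inf_u\cE_t(u)=o_p(1)$, and uniformly on $B_R$,
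$$|u-u'|^2\le C\{\cE_t(u)+\cE_t(u')\}+o_p(1).$$

(c) If $\rho(t)\ge1+\eta$ and $\tau\le c$ is fixed, then
$$\sup_{u\in B_R}\ \min_{|w|^2=\tau}\Big\{\frac{\cE_{t-\tau}(u+w)+\cE_{t-\tau}(u-w)}2-\cE_t(u)\Big\}\le C\tau^{4/3}+o_p(1).$$
\end{lemma}

\noindent{\bf Proof.} We may enlarge $R$, and by Lemma \ref{regular}(a) the infima may then be taken over $B_R$. Note that $-H$ has the law of $u^TMu/2+\bar V(u)$.

(a) Write $u=s+v$ by Lemma \ref{isotropy}(b), applied to $A+\Lambda$. Bernstein's inequality and $\log|\cS|=o(d)$ give $\max_{s\in\cS}|D_t(s)|=o_p(1)$. By (\ref{local}) and Lemmas \ref{isotropy}(a), \ref{transfer} and \ref{guerra}, uniformly on $B_R$,
\begin{equation}\label{split}
\cE_t(u)\ge\tfrac12s^T(A+\Lambda)s+\cP(t)-E\max_{\cK_{2R}}H-o_p(1)\ge\tfrac12s^T(A+\Lambda)s-o_p(1).
\end{equation}

(b) The same decomposition for $M$ and $V$ shows that $\max H\le E\max_{\cK_{2R}}H+o_p(1)$. Now transfer both conclusions of Lemma \ref{stable} by Lemma \ref{transfer} with $\cS=\{0\}$. We get $\inf_{\cK_{2R}}\cE_t=o_p(1)$ and
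$$\kappa|v-v'|^2\le\cE_t(v)+\cE_t(v')+o_p(1)\qquad\mbox{on }\cK_{2R}.$$
For general $u=s+v$, Lemma \ref{regular}(c) gives
$$\cE_t(v)+\cE_t(u+s)\le2\cE_t(u)+Cs^T(A+\Lambda)s .$$
By (a) and (\ref{split}), both $\cE_t(v)$ and $|s|^2$ are at most $C\cE_t(u)+o_p(1)$. The triangle inequality finishes the proof of (b).

(c) Fix $v$, and for $|w|^2=\tau$ let $\Gamma_v(w)=\{V_{t-\tau}(v+w)+V_{t-\tau}(v-w)\}/2-V_t(v)$. By (\ref{cov}),
$$d\Cov(\Gamma_v(w),\Gamma_v(w'))=\frac{2\chi(2t)-\chi(2t-2w^Tw')-\chi(2t+2w^Tw')}4=\sum_{j\ge1}a_j(w^Tw')^{2j}.$$
Here $a_j\ge0$ by complete monotonicity, and $a_1=\sigma^2(t)/2$. So, in law,
$$\Gamma_v(w)=\tfrac12\sigma(t)w^T{\bf G}w+\Gamma'(w),$$
where ${\bf G}$ is a Gaussian orthogonal matrix ensemble (GOE) with off-diagonal variance $1/d$. The process $\Gamma'$ has variance at most $C\tau^4/d$ and increment variance at most $C\tau^3|w-w'|^2/d$. Hence $E\sup\Gamma'\le C\tau^2$, and $P(\sup\Gamma'>\tau^{3/2})\le e^{-cd/\tau}$ for small $\tau$.

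We use the following fact (Pastur, 1972; Biane, 1997). Suppose the spectral distribution of $M'$ converges to $\nu$, with spectra in a compact subset of $(0,\infty)$, and $\varsigma^2\int x^{-2}d\nu\ge1$. Add $\varsigma$ times a normalized GOE matrix of the same size. Then the spectral distribution of the sum converges to a law whose support has left endpoint
$$-\min_{\zeta\ge0}\Big\{\zeta+\varsigma^2\int(x+\zeta)^{-1}d\nu(x)\Big\}.$$

Restrict $M+\sigma(t){\bf G}$ to the span of the eigenvectors of $M$ with eigenvalues at most $L$. Dropping the other eigenvalues changes $m_1(\zeta)$ by at most $1/L$ and $m_2(0)$ by at most $1/L^2$. As $\rho(t)\ge1+\eta$, for large fixed $L$ this span has dimension proportional to $d$, and the fact applies along convergent subsequences. Lipschitz averages of the eigenvalues concentrate at speed $d^2$, by Gaussian concentration and the Hoffman--Wielandt inequality. So there is $c_\tau>0$ such that, for large $d$ and with probability at least $1-e^{-c_\tau d^2}$,
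$$w^T(M+\sigma(t){\bf G})w\le\{2\cP'(t)+\sqrt\tau\}|w|^2$$
on a subspace of dimension at least $c_\tau d$. By Lemma \ref{isotropy}(c), this subspace contains a $w\in\cK_1$ with $|w|^2=\tau$.

Let ${\cal N}\subset\cK_{2R}$ be a $\tau^4$-net of $\cK_{2R}$, of size at most $(C/\tau^4)^d$. For small $\tau$, a union bound gives w.h.p.
$$\max_{v\in{\cal N}}\ \min_{w\in\cK_1,|w|^2=\tau}\{\tfrac12w^TMw+\Gamma_v(w)\}\le\tau\cP'(t)+2\tau^{3/2}.$$
Apply Lemma \ref{transfer} with $i=(v,v,v)$ and $j=(w,-w,0)$. It gives the same bound for $D$, up to $o_p(1)$, at all points of $\cS+{\cal N}$. Lemma \ref{regular}(b) extends it to $B_R$ at a cost of $C\tau^{4/3}+o(1)$. Finally use (\ref{local}), Lemma \ref{isotropy}(a), and $\cP(t-\tau)-\cP(t)=-\tau\cP'(t)+O(\tau^2)$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorems \ref{main} and \ref{value}.} Take $a$ from Lemma \ref{pilot}. We choose $T,t_*,\eta,\tau$ in this order, and apply the lemmas on $[t_*,T+1]$. Only finitely many times are used. By passing to subsequences, we may assume that the position of each $\rho(t_k)$ relative to $1\pm\eta$ does not depend on $n$.

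{\it Step 1: initialization.} By Lemmas \ref{pilot} and \ref{regular}(a), with probability at least $1-C_0/T-o(1)$, the rescaled starting point and a global minimizer $\hat u$ of $F_T$ lie in $B_{C_0\sqrt T}$. We work on this event. On the ball of three times that radius, $\nabla^2F_T$ is within $C_0T^{-1/2}+o(1)$ of $A+\Lambda\succeq c_0I$. For large $T$, each Newton iteration therefore at least halves the distance to $\hat u$. Also take $T$ so large that $\rho(T)\le1/2$ and $C_0/T\le\epsilon$. For small $\tau$, the $N=(T-t_*)/\tau$ Newton iterations end at a point $u_{-1}$ within $\sqrt\tau$ of $\hat u$.

Let $u_k$ be the rescaled iterate after the trust-region step at $t_k$, and let $\varepsilon_k=\cE_{t_k}(u_k)$. Choose $R=C_0\sqrt T$ so that $\{F_t\le1\}\subset B_{R-1}$ for $t\le T$. Since $\cP\ge0$, $\varepsilon_k\le1$ implies $u_k\in B_{R-1}$, and the bounds below maintain this by induction. The rescaled trust region lies between $B_{\sqrt\tau}$ and $B_{4\sqrt\tau}$. By Lemma \ref{regular}(c), the error of the Taylor polynomial there is at most $C\tau^{7/6}+o(1)$. Thus, with $C_1$ independent of $\eta$,
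\begin{equation}\label{step}
\varepsilon_k\le\min_{|w|^2\le\tau}\cE_{t_k}(u_{k-1}+w)+C_1\tau^{7/6}+o_p(1).
\end{equation}

{\it Step 2: tracking.} We claim that $\varepsilon_k\le C_1\tau^{7/6}+o_p(1)$ as long as $\rho(t_k)\le1-\eta$. For $k=0$ this follows from (\ref{step}) and Lemma \ref{landscape}(b). Suppose it holds for $k-1$. By (\ref{local}) and Lemma \ref{regular}(c),
$$\cE_{t_k}(u_{k-1})+\cE_{t_{k-1}+\tau}(u_{k-1})\le2\varepsilon_{k-1}+C\tau^2+o_p(1).$$
Lemma \ref{landscape}(a) then gives $\cE_{t_k}(u_{k-1})\le C\tau^{7/6}+o_p(1)$. By Lemma \ref{landscape}(b), the squared distance from $u_{k-1}$ to a minimizer of $F_{t_k}$ is at most $C\tau^{7/6}+o_p(1)$. For small $\tau$ this is below $\tau$ w.h.p., and (\ref{step}) proves the claim.

{\it Step 3: the transition.} Since $\sqrt t\rho(t)$ is non-increasing, the set $\{t\le T:|\rho(t)-1|<\eta\}$ has length at most $C_0T\eta$. For the steps with $\rho(t_k)>1-\eta$ and $\rho(t_{k-1})<1+\eta$, take $w=0$ in (\ref{step}). Each adds at most $C\tau+o_p(1)$ to $\varepsilon_k$. Together they add at most $C_2(\eta+\tau)+o_p(1)$, with $C_2$ independent of $\eta$.

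{\it Step 4: descent.} When $\rho(t_{k-1})\ge1+\eta$, use in (\ref{step}) the better of the two points $u_{k-1}\pm w$ of Lemma \ref{landscape}(c). Then $\varepsilon_k\le\varepsilon_{k-1}+C\tau^{7/6}+o_p(1)$. There are at most $T/\tau$ such steps, so
$$\varepsilon_N\le C_2\eta+C\tau^{1/6}+o_p(1).$$

{\it Step 5: conclusion.} By (\ref{local}) and Lemma \ref{regular}(b), $\sup_{B_R}|F_0-F_{t_*}|\le C_3t_*^{1/6}+o_p(1)$, where $C_3$ depends only on $T$, $K$ and $\underline f$. Taking $\zeta=\sigma(s)$ in (\ref{parisi}) gives $0\le\cP(0)-\cP(t_*)\le C_0t_*^{1/4}$. With Lemma \ref{landscape}(a), and after enlarging $C_3$,
$$-C_3t_*^{1/6}-o_p(1)\le\inf F_0+\cP(0)\le F_0(u_N)+\cP(0)\le C_3t_*^{1/6}+C_2\eta+C\tau^{1/6}+o_p(1).$$
Choose $t_*$, then $\eta$, then $\tau$ small. This proves the first assertion of Theorem \ref{main}, and Theorem \ref{value} follows because $\epsilon$ is arbitrary. The argument applies to every sequence of models with the given $K$ and $\underline f$, so it is uniform over them. A diagonal choice of $\epsilon_n\to0$, slow enough that $N\le n$, gives the second assertion. \hfill$\Box$

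\medskip
\noindent{\bf Proof of Corollary \ref{error}.} Let $\hat u=(\hat\theta-\theta^\circ)/r$, which lies in a fixed ball w.h.p. Put $J=\int_0^\infty\min(1,\rho(t))dt\le C_0$. For a small fixed $\epsilon$ of either sign, add $\epsilon(|u|^2/2+u^Tu^\circ)$ to $F_t$. The quadratic part becomes
$$\tfrac12(u-u_\epsilon)^T(A+\Lambda+\epsilon I)(u-u_\epsilon)+O(\epsilon^2)$$
for a bounded non-random $u_\epsilon$. The proof of (\ref{split}) applies with base points $u_\epsilon+s$ and with $M+\epsilon I$ in place of $M$. Letting $t\to0$ by Lemma \ref{regular}(b), we get
$$F_0(\hat u)+\epsilon(|\hat u|^2/2+\hat u^Tu^\circ)\ge-\cP_{M+\epsilon I}(0)-C_0\epsilon^2-o_p(1).$$
Insert the minimizer $\zeta(s)$ for $M$ into the integral defining $\cP_{M+\epsilon I}(0)$. Since $\sigma^2(s)m_2(\zeta(s))=\min(1,\rho(s))$, this gives $\cP_{M+\epsilon I}(0)\le\cP_M(0)-\epsilon J/2+C_0\epsilon^2$. By Theorem \ref{value}, $F_0(\hat u)=-\cP_M(0)+o_p(1)$. Hence
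$$\epsilon(|\hat u+u^\circ|^2-|u^\circ|^2-J)\ge-C_0\epsilon^2-o_p(1).$$
Let $\epsilon\to0$ from both sides. \hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{spread}.} Condition on the data. In Step 4 above, move instead by $\pm w$ with a fair random sign, where $w$ is given by Lemma \ref{landscape}(c), and stop if $\varepsilon_k>1$. By Lemma \ref{landscape}(a) and (c), the stopped sequence $\varepsilon_k+C\tau^{4/3}(N-k)$ is, up to $o_p(1)$, a non-negative supermartingale. Its initial value is at most $\gamma^2$, where $\gamma$ can be made arbitrarily small through $\eta$ and $\tau$. With conditional probability at least $1-\gamma-o_p(1)$ it stays below $\gamma$, and we then call the run successful.

The stopped iterates form a martingale in $B_R$ with steps of squared length $\tau$. The endpoints of two independent runs thus have mean squared distance at least $2(1-\gamma)(t_c-t_*-C_0T\eta-\tau)-o_p(1)$. Pairs containing an unsuccessful run contribute at most $8R^2\gamma+o_p(1)$. For suitable constants, two successful runs therefore end at squared distance at least $2t_c-\epsilon$. By Step 5, both endpoints are within $\epsilon$ of minimizing $F_0$. This holds with probability at least $1-C_0/T-o(1)$, and $T$ is arbitrary. \hfill$\Box$

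\section*{Appendix B: a concavity property of the $\psi_\delta$-loss}

\noindent{\bf Proof of Lemma \ref{concave}.} Let $k(t)=1/\sigma(t)$. If $b=0$, then $k$ is a multiple of $t^{3/4}$. Otherwise put $y=b^2/(4t)$ and $v=y/(e^y-1)$. Using $y\,dv/dy=v-vy-v^2$, we find
$$\frac{tk'}k=\frac14+\frac v2>0,\qquad-16\frac{t^2k''}k=3+12v-8vy-12v^2 .$$
Multiplied by $(e^y-1)^2$, the last expression becomes
$$3(e^y-1)^2+(12y-8y^2)(e^y-1)-12y^2=3y^2+\sum_{j\ge3}\{3\cdot2^j-6+12j-8j(j-1)\}\frac{y^j}{j!}.$$
The coefficients with $j\ge8$ are positive. The remaining terms sum to
$$y^2\Big(3-\frac{y^2}4+\frac{y^4}{40}\Big)+y^3\Big(1-\frac{y^2}{12}+\frac{y^4}{40}\Big).$$
Both brackets are quadratics in $y^2$ with negative discriminant, and so are positive. Hence $k''<0$.

For $s<t_c$, the minimizer solves $m_2(\zeta(s))=k(s)^2$, and so it decreases in $s$. Differentiation gives
$$-\frac{\zeta'(s)}{\sigma^2(s)}=k'(s)\,\frac{m_2(\zeta(s))^{3/2}}{m_3(\zeta(s))}.$$
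The logarithmic derivative of $m_2^{3/2}/m_3$ in $\zeta$ is $3(m_4/m_3-m_3/m_2)$, which is non-negative by the Cauchy--Schwarz inequality. Both factors are therefore positive and non-increasing in $s$, and the first is strictly decreasing. \hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Aizenman, M., Sims, R. and Starr, S. L. (2003). Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. {\it Phys. Rev. B}, 68, 214403.
\item Ben Arous, G., Bourgade, P. and McKenna, B. (2024). Landscape complexity beyond invariance and the elastic manifold. {\it Comm. Pure Appl. Math.}, 77.
\item Biane, P. (1997). On the free convolution with a semi-circular distribution. {\it Indiana Univ. Math. J.}, 46, 705--718.
\item Blake, A. and Zisserman, A. (1987). {\it Visual Reconstruction}. MIT Press.
\item Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
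\item Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. {\it Comm. Math. Phys.}, 350, 129--173.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. {\it Ann. Statist.}, 41, 2786--2819.
\item Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. {\it Conference on Learning Theory}.
\item Duan, J., Fu, L. and Ning, Y. (2024). Active subsampling for measurement-constrained M-estimation of individualized thresholds with high-dimensional data. arXiv:2411.13763.
\item Feng, H., Ning, Y. and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. {\it Ann. Statist.}, 50.
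\item Florios, K. and Skouras, S. (2008). Exact computation of max weighted score estimators. {\it J. Econometrics}, 146, 86--91.
\item Fyodorov, Y. V. and Sommers, H.-J. (2007). Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian. {\it Nuclear Phys. B}, 764, 128--167.
\item Gin\'e, E. and Nickl, R. (2016). {\it Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press.
\item Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. {\it Comm. Math. Phys.}, 233, 1--12.
\item Hedayat, A. S., Wang, J. and Xu, T. (2013). On minimum clinically important difference. arXiv:1307.3646.
\item Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. {\it Econometrica}, 60, 505--531.
\item Jaeschke, R., Singer, J. and Guyatt, G. H. (1989). Measurement of health status: ascertaining the minimal clinically important difference. {\it Controlled Clinical Trials}, 10, 407--415.
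\item Johnson, D. S. and Preparata, F. P. (1978). The densest hemisphere problem. {\it Theoret. Comput. Sci.}, 6, 93--107.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. {\it Ann. Statist.}, 18, 191--219.
\item Klimovsky, A. (2012). High-dimensional Gaussian fields with isotropic increments seen through spin glasses. {\it Electron. Commun. Probab.}, 17.
\item Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.
\item Liu, N., Liu, Y., Sasaki, Y. and Wan, Y. (2026). Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399.
\item Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. {\it J. Econometrics}, 3, 205--228.
\item M\'ezard, M. and Parisi, G. (1991). Replica field theory for random manifolds. {\it J. Physique I}, 1, 809--836.
\item Montanari, A. and Zhou, K. (2026). Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.
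\item Mor\'e, J. J. and Sorensen, D. C. (1983). Computing a trust region step. {\it SIAM J. Sci. Statist. Comput.}, 4, 553--572.
\item Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. {\it Ann. Statist.}, 49.
\item Pastur, L. A. (1972). On the spectrum of random matrices. {\it Theoret. Math. Phys.}, 10, 67--74.
\item Ruelle, D. (1987). A mathematical reformulation of Derrida's REM and GREM. {\it Comm. Math. Phys.}, 108, 225--239.
\item Sellke, M. (2024). Optimizing mean field spin glasses with external field. {\it Electron. J. Probab.}, 29.
\item Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. {\it Comm. Pure Appl. Math.}, 74, 1021--1044.
\item Xu, H. and Zeng, Q. (2022). Hessian spectrum at the global minimum and topology trivialization of locally isotropic Gaussian random fields. arXiv:2210.15254.
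\end{list}}

\end{document}
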